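\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{prop}[Theorem]{Proposition}
\newcommand{\eps}{\varepsilon}

\title{The Multi-Armed Bandit, with General Utility:\\ A Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A multi-armed bandit with termination is solved by a priority rule when the utility of the total payoff is linear or exponential. This paper shows that no other case is tractable. Fix a continuous, strictly monotone utility function on $[0,1]$ that can be evaluated in polynomial time, and consider bandits whose payoffs are nonnegative and total at most $1$. If the function is neither linear nor exponential, computing the optimal expected utility to within $\eps$ is EXPTIME-complete, with $\eps$ given in binary. So no polynomial-time algorithm exists, and no deterministic policy that is computable in polynomial time is $\eps$-optimal on all instances. A fully polynomial approximation scheme would imply P $=$ PSPACE. In a later section, the lower bounds on computation are carried over to the bandit with exponential utility and a single constraint.
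\end{abstract}

\section{Introduction}

A \emph{multi-armed bandit} consists of several Markov chains with payoffs. At each epoch one chain is selected. It makes a transition and yields a payoff while the others stand still. In the version considered here, a transition can also terminate all play, and the goal is to maximize the expected utility of the total payoff. The number of joint states grows exponentially with the number of chains.

Gittins and Jones \cite{GJ,G} showed that this growth is harmless when the criterion is expected discounted reward. It is then optimal to use a \emph{priority rule}, which ranks all states once and always plays the chain whose current state ranks first. Denardo, Park and Rothblum \cite{DPR} extended this result to the model with termination, for linear and for exponential utility. Denardo, Feinberg and Rothblum \cite{DFR} used row operations to find and evaluate an optimal priority rule in cubic time. For linear utility, they also handled constraints that link the chains. (See \cite{GGK} for a faster computation of indices and \cite{AMN} for more on linear constraints.) Their method meets what they call a roadblock when exponential utility is combined with constraints, because each criterion then has its own transition rates.

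Two questions are left. Is there another utility function for which the exponential growth can be avoided, by a priority rule or by any other means? And can the roadblock be passed? This paper answers both in the negative.
\begin{itemize}
\item For \emph{each} fixed utility function that is continuous, strictly monotone, computable in polynomial time, and neither linear nor exponential, solving the bandit to a precision given in binary is EXPTIME-complete (Theorem \ref{main}). It follows, with no unproved conjecture, that exponential time is needed.
\item For each such function, the problem remains PSPACE-hard when the permitted error is inverse polynomial.
\item With exponential utility, one constraint is enough to make the problem EXPTIME-hard (Theorem \ref{constr}). The same holds for a linear objective with one exponential-utility constraint.
\end{itemize}

It is classical that only linear and exponential utilities give preferences that do not depend on wealth \cite{Pf}. Related converses say that index rules for sequencing require linear or exponential costs \cite{RS}, and that the index theorem requires geometric discounting \cite{BF}. These results rule out policies of a particular form. They do not bound the cost of finding policies of another form.

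Lower bounds on that cost are known for richer models. Papadimitriou and Tsitsiklis \cite{PT} proved PSPACE-hardness for restless bandits, whose idle chains move. Haase and Kiefer \cite{HK} proved EXPTIME-completeness for staying within a budget in a Markov decision process, where wealth can take exponentially many values. Neither source of difficulty is present here. Idle chains are frozen, and in our instances with $K$ chains the wealth takes at most $K+1$ values before termination.

The proof has two parts. Sections 3--4 examine bandits in which payoffs and termination are rare. To first order, the sequence of plays is then irrelevant. To second order, it enters through a bilinear expression. One $2\times2$ determinant, which can be made nonzero unless the utility is linear or exponential, lets us give this expression arbitrary coefficients of both signs. Sections 5--6 show that the resulting scheduling problem can simulate an interactive proof. The use of interactive proofs to show that stochastic optimization is hard to approximate goes back to \cite{CFLS}, and the encoding of a circuit by conflicting items follows \cite{FGLSS}. Section 7 joins the two parts, and Section 8 treats constraints.

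\section{The model}

The model is that of \cite{DFR}. There are $K$ chains with disjoint finite state sets, whose union is $N$. A \emph{multi-state} $s$ specifies a state $s_k$ for each chain $k$. At each epoch, one chain must be played. If it is in state $i$, it moves to state $j$ with probability $p(i,j)$ and pays $x(i,j)$. With the remaining probability $p(i,0)$, it pays $x(i,0)$ and all play terminates. The matrix $[p(i,j)]$ of each chain is transient, meaning that its powers tend to $0$. The data are rational and include an initial multi-state.

Let $X$ be the total payoff. A bandit is \emph{admissible} if its payoffs are nonnegative and $X\le1$ on each sample path of each policy.

\subsection{Utility}

The utility function $u$ is fixed; it is not part of the input. It is assumed to satisfy:

\medskip\noindent
{\bf Hypothesis U.} The function $u:[0,1]\to\mathbb R$ is continuous and strictly monotone. Given rational $t$ and $\eps>0$, the value $u(t)$ can be computed to within $\eps$ in time polynomial in the binary lengths of $t$ and $\eps$.

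\medskip
Call $u$ \emph{linear} if $u(t)=a+bt$ and \emph{exponential} if $u(t)=a+be^{\lambda t}$, for some constants $a,b,\lambda$. Examples that are neither include $\log(1+t)$, $\sqrt t$, $t^2$ and $t-e^{-t}$. Decreasing functions are allowed. For instance, if payoffs are read as durations, $u(t)=1/(1+t)$ describes hyperbolic discounting of a prize that is received at termination.

Let $V$ be the largest value of $E[u(X)]$ over all history-dependent policies. A policy is \emph{$\eps$-optimal} if its expected utility is at least $V-\eps$.

\subsection{The dichotomy}

Part (a) of the theorem below is the result of \cite{DPR,DFR}, restated in terms of bit complexity. The other parts are new.

\begin{Theorem}\label{main}
Suppose Hypothesis U is satisfied. Let the input be an admissible bandit and a rational $\eps>0$, in binary.
\begin{itemize}
\item[(a)] If $u$ is linear or exponential, then $V$ can be computed to within $\eps$, and an $\eps$-optimal priority rule can be found, in polynomial time.
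\end{itemize}
If $u$ is neither linear nor exponential, the following hold.
\begin{itemize}
\item[(b)] Computing $V$ to within $\eps$ is EXPTIME-hard and can be done in exponential time.
\item[(c)] Consider any procedure that, given the input and the history, returns the next play of a deterministic $\eps$-optimal policy. Each language in EXPTIME can be decided in polynomial time with the aid of that procedure.
\item[(d)] The hardness assertions in (b) and (c) hold with PSPACE in place of EXPTIME when $1/\eps$ is an integer given in unary.
\end{itemize}
\end{Theorem}

By the time hierarchy theorem, any algorithm for the task in (b) or (c) takes time at least $2^{n^{c}}$ for infinitely many input lengths $n$, for some $c>0$. In particular, (c) excludes every index that can be computed in polynomial time, even an index that depends on the current wealth and on the states of the other chains.

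\subsection{Regret}

Each decision problem below is a finite Markov decision process that ends in finite expected time under every policy. Standard facts about such processes \cite{De,Ve} will be used freely. The \emph{regret} of an action is the optimal value of the current state, less the value of taking that action and continuing optimally. Regrets are nonnegative, and the amount by which a policy falls short of optimal is the expected sum of its regrets.

\section{Interleaving}

An \emph{interleaving problem} has $K\ge2$ Markov chains and no termination. Each chain eventually reaches a \emph{finished} state, after which it cannot be played. Its transition probabilities are written $q(i,j)$. Each unfinished state $i$ has a \emph{charge} $c(i)$ and a \emph{level} $v(i)$, each of either sign. Finished states have level $0$, and no chain is finished at the start.

A \emph{schedule} plays the chains, one transition at a time and in an adaptive order, until all are finished. Playing chain $k$ at multi-state $s$ scores
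\begin{equation}\label{score}
c(s_k)\sum_{l\ne k}v(s_l).
\end{equation}
Let $F(s)$ be the largest expected total score from $s$, and let $s^0$ be the initial multi-state.

For a function $f$ on the unfinished states, let $\hat f(i)$ be the expected sum of $f$ along the path of a chain that starts at $i$. Thus $\hat f=f+q\hat f$, and $\hat f=0$ at finished states. Write $L=\hat 1$ for the expected remaining number of plays of a chain. Note that $v=\hat d$, where $d=v-qv$.

An interleaving problem comes with integer bounds $A\ge1$ and $M$ such that
\[
|c(i)|\le A,\qquad |v(i)|\le A,\qquad \sum_kL(s_k)\le M\qquad\text{for all $i$ and $s$.}
\]
Necessarily $M\ge K$.

Some scores do not depend on the schedule. The two kinds that will arise are identified in:

\begin{prop}\label{neutral}
Let $f$ and $g$ be functions on the unfinished states. Adding
\[
f(s_k)\qquad\text{or}\qquad \sum_{l\ne k}\bigl[f(s_k)\hat g(s_l)+g(s_k)\hat f(s_l)\bigr]
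\]
to the score for playing chain $k$ at $s$ changes no regret. It adds $\sum_k\hat f(s_k)$ or $\sum_k\sum_{l\ne k}\hat f(s_k)\hat g(s_l)$, respectively, to the optimal value at $s$.
\end{prop}

\begin{proof}
In each case, the added score is the expected decrease of the stated function when chain $k$ is played. That function vanishes when all chains are finished.
\end{proof}

\section{From interleaving to utility}

Throughout this section, $u$ satisfies Hypothesis U and is neither linear nor exponential. After a fixed rescaling, $0\le u\le1$. It will be shown that every interleaving problem can be embedded in an admissible bandit with utility $u$.

\subsection{A determinant}

The bandit will use three terminal payoffs $x_0,x_1,x_2$ and one \emph{bonus} payoff $x_*$. Write
\[
U_n(a)=u(x_a+nx_*)
\]
for the utility of terminating with payoff $x_a$ after $n$ bonuses, and set
\begin{equation}\label{det}
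D=\det\begin{bmatrix}U_0(1)-U_0(0)&U_0(2)-U_0(0)\\ U_1(1)-U_1(0)&U_1(2)-U_1(0)\end{bmatrix}.
\end{equation}
A linear or exponential utility always gives $D=0$. The next result is the only place where the contrary assumption is used.

\begin{prop}\label{detprop}
There is a rational $\kappa\in(0,1]$, depending only on $u$, with the following property. For each $K\ge2$, one can compute in time polynomial in $K$ nonnegative rationals $x_0,x_1,x_2,x_*$ such that:
\begin{itemize}
\item[(a)] $x_a+Kx_*\le1$ for each $a$;
\item[(b)] $U_n(1)-U_n(0)\ge2\kappa$ and $U_n(2)-U_n(1)\ge2\kappa$ for $0\le n\le K$;
\item[(c)] $|D|\ge2\kappa/K$.
\end{itemize}
\end{prop}

\begin{proof}
For $\sigma>0$ and $0\le t\le1-2\sigma$, let
\[
R_\sigma(t)=\frac{u(t+2\sigma)-u(t+\sigma)}{u(t+\sigma)-u(t)}.
\]
Suppose that $R_\sigma$ is constant for every $\sigma=2^{-m}$ with $m\ge2$. On each dyadic grid, the increments of $u$ then form a geometric progression, so $u$ agrees on that grid with a linear or exponential function. That function is determined by $u(0)$, $u(1/2)$ and $u(1)$, so it is the same for all grids. By continuity it equals $u$, which is a contradiction.

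Hence, again by continuity, there are rationals $\sigma>0$ and $0\le t_1<t_2<1-2\sigma$ with $R_\sigma(t_1)\ne R_\sigma(t_2)$. Fix them, and fix an integer $J$ with $(t_2-t_1)/J\le1-2\sigma-t_2$.

Set $x_*=(t_2-t_1)/(JK)$. One of the points $t=t_1,\,t_1+x_*,\dots,\,t_2-x_*$ has
\[
|R_\sigma(t+x_*)-R_\sigma(t)|\ge|R_\sigma(t_2)-R_\sigma(t_1)|/(JK).
\]
Approximate evaluation of $u$ finds a point $t$ that attains half of this bound. Let $x_0,x_1,x_2$ be $t,\,t+\sigma,\,t+2\sigma$, listed in increasing order of utility. The choice of $J$ gives (a). The continuous function $|u(\cdot+\sigma)-u(\cdot)|$ has a positive minimum, which gives (b). Finally,
\[
|D|=|u(t+\sigma)-u(t)|\cdot|u(t+x_*+\sigma)-u(t+x_*)|\cdot|R_\sigma(t+x_*)-R_\sigma(t)|,
\]
which gives (c) when $\kappa$ is small enough.
\end{proof}

\subsection{The construction}

Given an interleaving problem, set
\begin{equation}\label{params}
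\alpha=\frac1{C_1AK},\qquad \delta=\frac{\alpha^2}{C_2M^4},\qquad \Delta=\alpha^2\delta^2 .
\end{equation}
Here $C_1$ and $C_2$ are large integers that depend only on $u$.

Replace each $U_n(a)$ by a rational in $[0,1]$ that is within $\Delta/20$ of it. Parts (b) and (c) of Proposition \ref{detprop} then hold with $\kappa$ in place of $2\kappa$. The rounded numbers are used for the rest of this section. Rounding changes the expected utility of each policy by at most $\Delta/20$.

Each unfinished state $i$ will be given positive numbers $h_0(i),h_1(i),h_2(i)$ that sum to $1$, and a positive number $\eta(i)$.

\medskip\noindent
{\bf The bandit.} Keep the unfinished states of each chain. Add to each chain four \emph{exit states} $e_0,e_*,e_1,e_2$, of which $e_0$ replaces the finished state. Playing $e_0$ or $e_*$ terminates with payoff $x_0$. Playing $e_1$ or $e_2$ terminates with payoff $x_1$ or $x_2$, respectively. Playing an unfinished state $i$ has these outcomes:
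\begin{enumerate}
\item With probability $\delta h_0(i)$, play terminates with payoff $x_0$.
\item For $a=1,2$, with probability $\delta h_a(i)$, the chain moves to $e_a$ and pays $0$.
\item With probability $\delta\eta(i)$, the chain moves to $e_*$ and pays the bonus $x_*$.
\item With probability $[1-\delta-\delta\eta(i)]\,q(i,j)$, the chain moves to $j$ and pays $0$.
\end{enumerate}

Outcomes 1--3 are called \emph{rare}. Each chain pays at most one bonus, so the bandit is admissible. A chain in $e_0$ or $e_*$ is regarded as finished.

It remains to choose the $h_a(i)$ and $\eta(i)$. For $n=0,1$, define the \emph{gain} of state $i$ by
\begin{equation}\label{gain}
g_n(i)=\sum_{a=1}^2h_a(i)\,[U_n(a)-U_n(0)]+\eta(i)\,[U_{n+1}(0)-U_n(0)].
\end{equation}
Let $\bar g_n$ be the value of (\ref{gain}) when $h_1=h_2=\kappa/8$ and $\eta=\bar\eta:=\kappa^2/8$. Then $\bar g_n\ge3\kappa^2/8-\kappa^2/8=\kappa^2/4$. Put $\bar e=\bar g_1-\bar g_0$, and require that
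\begin{equation}\label{choice}
\eta=\bar\eta+\alpha c,\qquad g_0=\bar g_0-\alpha\bar e\,c+\alpha\bar\eta\,d,\qquad g_1-g_0=\bar e+\alpha d .
\end{equation}

For each state $i$, the two equations (\ref{gain}) now form a linear system in $h_1(i)$ and $h_2(i)$, and its determinant is $D$. The terms in (\ref{choice}) that contain $\alpha$ are $O(1/(C_1K))$, and $|D|\ge\kappa/K$. So, for $C_1$ large, each of $h_1,h_2,\eta,g_0,g_1$ is within $\kappa^2/32$ of its value at $\alpha=0$. With $h_0=1-h_1-h_2$, all of these numbers are positive, and
\begin{equation}\label{bounds}
h_0\ge\tfrac12,\qquad h_1+h_2+\eta\le\kappa/2,\qquad \kappa^2/5\le g_n\le1 .
\end{equation}
The construction takes polynomial time.

\subsection{Expansion of the optimal value}

The bandit reproduces the interleaving problem on the scale $\Delta$, in the following sense.

\begin{prop}\label{embed}
With the rounded utilities, the following hold.
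\begin{itemize}
\item[(a)] There is a rational $\Theta$, computable in polynomial time, such that the optimal expected utility is within $\Delta/10$ of $\Theta+\Delta F(s^0)$.
\item[(b)] Suppose that no rare outcome has occurred. The regret of playing an unfinished chain is within $\Delta/(10M)$ of $\Delta$ times its regret in the interleaving problem.
\end{itemize}
\end{prop}

\begin{proof}
Suppose first that $n$ bonuses have been paid and that some chain is in $e_1$ or $e_2$. Let $e_a$ be the best exit available. We claim that it is optimal to play it and obtain $U_n(a)$. Indeed, playing an unfinished state lowers the utility of the best available exit by at least $\kappa$ with probability at least $\delta/2$, through termination. It raises that utility, by at most $1$, with probability at most $\delta\kappa/2$. So that utility is a supermartingale under every policy.

Now let $V_n(s)$ be the optimal value after $n$ bonuses when no chain is in $e_1$ or $e_2$. For a function $W$ of the multi-state, let $Q_kW(s)$ be its expectation after one transition of chain $k$ according to $q$. Let $s^{k}$ be $s$ with chain $k$ finished. Playing an unfinished chain $k$, with $i=s_k$, and continuing optimally is worth
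\begin{equation}\label{bell}
\delta\sum_{a=0}^2h_a(i)U_n(a)+\delta\eta(i)V_{n+1}(s^{k})+[1-\delta-\delta\eta(i)]\,Q_kV_n(s).
\end{equation}
Playing a finished chain is worth $U_n(0)$.

We use the following comparison. Suppose that $W$ satisfies three conditions:
\begin{itemize}
\item $W=U_n(0)$ when all chains are finished;
\item $W\ge U_n(0)$ everywhere;
\item at each other $s$, replacing $V_n$ by $W$ in (\ref{bell}) and maximizing over unfinished $k$ gives a number within $\zeta$ of $W(s)$.
\end{itemize}
Then $|V_n-W|\le M\zeta$. The reason is that $\sum_kL(s_k)$ falls by $1$ under each $Q_k$, so that $W\pm\zeta\sum_kL(s_k)$ are a supersolution and a subsolution of the optimality equation. The constants in the $O(\cdot)$ terms below are absolute.

\emph{Two bonuses.} Under any policy, a further rare outcome has probability at most $2\delta M$. If none occurs, play ends with payoff $x_0$. Hence $V_2=U_2(0)+O(\delta M)$.

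\emph{One bonus.} Put $w_n=\hat g_n$, so that $0\le\sum_lw_n(s_l)\le M$. Take $W(s)=U_1(0)+\delta\sum_lw_1(s_l)$. By (\ref{gain}) and $w_1=g_1+qw_1$, substituting $W$ in (\ref{bell}) gives $W(s)+O(\delta^2M)$ for every unfinished $k$. Therefore
\begin{equation}\label{V1}
V_1(s)=U_1(0)+\delta\sum_lw_1(s_l)+O(\delta^2M^2).
\end{equation}

\emph{No bonus.} Let $Y(s)$ be the optimal value of the scheduling problem of Section 3 when (\ref{score}) is replaced by
\begin{equation}\label{phi}
\phi(s,k)=\sum_{l\ne k}\Bigl[\eta(i)\,(w_1-w_0)(s_l)-w_0(s_l)\Bigr]-[1+\eta(i)]\,(qw_0)(i),\qquad i=s_k .
\end{equation}
We have $\phi=O(M)$ and $Y=O(M^2)$. Take
\[
W(s)=U_0(0)+\delta\sum_lw_0(s_l)+\delta^2Y(s).
\]
If some chain is unfinished, then $\sum_lw_0(s_l)\ge\kappa^2/5$, so $W\ge U_0(0)$ for $C_2$ large. Substituting $W$ and (\ref{V1}) in (\ref{bell}) gives
\begin{equation}\label{Qval}
U_0(0)+\delta\sum_lw_0(s_l)+\delta^2\bigl[\phi(s,k)+Q_kY(s)\bigr]+O(\delta^3M^2).
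\end{equation}
The maximum over $k$ of the last bracket is $Y(s)$. Hence $V_0=W+O(\delta^3M^3)$. Moreover, the regret of playing chain $k$ is $\delta^2$ times its regret for the score $\phi$, up to an error $O(\delta^3M^3)$. By (\ref{params}), both errors are at most $\Delta/(10M)$ for $C_2$ large.

It remains to identify $Y$. From (\ref{choice}),
\[
w_1-w_0=\bar eL+\alpha v,\qquad w_0=\bar g_0L-\alpha\bar e\,\hat c+\alpha\bar\eta\,v .
\]
With $j=s_l$, the bracket under the sum in (\ref{phi}) therefore equals
\[
(\bar\eta\bar e-\bar g_0)\,L(j)+\alpha\bar e\,\bigl[c(i)L(j)+\hat c(j)\bigr]+\alpha^2c(i)v(j).
\]
Proposition \ref{neutral} applies to the first term with $f=g=1$, to the second with $f=c$ and $g=1$, and to the last term of (\ref{phi}). So the regrets for $\phi$ are $\alpha^2$ times those of the interleaving problem. Also, $Y-\alpha^2F$ is an explicit function, found by solving linear systems within the individual chains. This proves (a) and (b).
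\end{proof}

\section{Games}

A \emph{game} consists of a Boolean circuit, with gates of fan-in at most two, and an integer $H$. The inputs of the circuit are a string of memory bits, a coin bit and a prover bit. Its outputs are the new memory bits and an \emph{alarm} bit.

The game is played in rounds. Initially the memory is all zeros. The coin is $0$ in round $1$ and is a fresh fair bit in each later round. In each round, a prover who has seen all coins so far, including the current one, chooses the prover bit, and the circuit is evaluated. It is required that, in every play, the alarm be raised at most once, and never after round $H$.

\subsection{Hard games}

Two published results are needed.
\begin{itemize}
\item Each language in PSPACE has a public-coin interactive proof with a polynomial-time verifier (Shamir \cite{Sh}; see also \cite{GS}).
\item Each language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space (Goldwasser, Kalai and Rothblum \cite{GKR}).
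\end{itemize}
In both, the error probability can be taken to be at most $1/3$.

\begin{prop}\label{games}
Let $\mathcal L$ be a language in EXPTIME. From a word of length $n$, one can construct in polynomial time a game, with $H$ in binary, that has these properties. If the word is in $\mathcal L$, some prover holds the probability of an alarm to at most $1/3$. Otherwise, every prover causes an alarm with probability at least $2/3$. If $\mathcal L$ is in PSPACE, then $H$ can be taken polynomial in $n$.
\end{prop}

\begin{proof}
Pad the word to exponential length, so that the padded language is in P, and apply the second result. The verifier uses space polynomial in $n$ and time $H=2^{n^{O(1)}}$. A small circuit can supply any symbol of the padded input. For PSPACE, apply the first result instead.

Store the verifier's configuration in the memory, and let each round execute one of its steps. A step may use the coin or read the prover bit, but not both, and the first step does not use the coin. Raise the alarm at the step in which the verifier rejects. After the verifier halts, leave the memory unchanged.
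\end{proof}

\subsection{Items and conflicts}

Regard each input of the circuit as a gate with no predecessors, and assume that the alarm gate feeds no other gate. Let $G$ be the number of gates. An \emph{item} is a gate, together with values for that gate and its predecessors that are consistent with its operation. Items that give the alarm the value $1$ are omitted.

Create two \emph{workers} for each item, and let $K-1$ be the number of workers. In each round, some workers will be \emph{started}. A round has \emph{type} $*$ if it is the first round, and otherwise its type is the value of its coin. The possible \emph{conflicts} are of three kinds.
\begin{enumerate}
\item Two workers $k\ne l$ are started in this round, and their items belong to the same gate or disagree on the value of some gate. (Each such pair is listed once.)
\item Worker $k$ was started in the previous round, worker $l\ne k$ is started in this round, and their items disagree on a memory bit passed from the one round to the other.
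\item This round has a given type, and worker $l$ is started in it, but the item of $l$ contradicts that type. This means that it gives the coin the wrong value or, for type $*$, gives a memory input the value $1$.
\end{enumerate}
Number the possible conflicts $1,\dots,T$. In each of them, $l$ is called the \emph{holder}. In the first two kinds, $k$ is called the \emph{prober}.

A round is \emph{clean} if exactly $G$ workers are started in it and no conflict occurs. Suppose that no worker is started in two consecutive rounds. If the first several rounds are clean, their items describe a correct play of the game in which no alarm has been raised.

\section{A clock and its workers}

This section turns a game into an interleaving problem. Its chains are the workers and one \emph{clock}. Set
\[
\gamma=\frac1{100TH},\qquad \gamma'=\frac{\gamma^2}{100G^2},\qquad \rho=\frac{1000KT}{\gamma},\qquad M=\frac{K(6T+1)}{\gamma'},
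\]
\[
C_0=24\,TK\rho^2M,\qquad B=\frac{2C_0+2}{\gamma}.
\]

\subsection{The chains}

In each round, the clock passes deterministically through a state called Start and then through states $(t,1),(t,2),(t,3)$ for $t=1,\dots,T$. These three states form \emph{slot} $t$. There is one copy of this path for each type of round, and the clock begins at Start in the copy for type $*$. When $(T,3)$ is played, the clock finishes with probability $\gamma$. Otherwise it moves to Start for type $0$ or type $1$, with equal probabilities. A play of the clock is called a \emph{tick}. Each state of the clock has a \emph{price} $m$ and a \emph{yield} $\pi$, as follows.

\begin{center}
\begin{tabular}{lcccc}
state & Start & $(t,1)$ & $(t,2)$ & $(t,3)$\\ \hline
price $m$ & $1$ & $3$ & $2$ & $3$\\
yield $\pi$ & $-3$ & $1$ & $1$ & $-3$
\end{tabular}
\end{center}

The level of a clock state is $-Bm$, and its charge is $-B\pi$, with one exception. If conflict $t$ is of the third kind, then $1$ is added to the charge of $(t,2)$ in the copy for the type that this conflict names.

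Each worker begins in a rest state $R$. From there it passes deterministically through states $I_j,D_j,E_j$ for $j=1,\dots,2T$. When $E_{2T}$ is played, it finishes with probability $\gamma'$ and otherwise returns to $R$. The level of a worker's state is the negative of its \emph{depth}. Depths and charges are as follows.

\begin{center}
\begin{tabular}{lcccc}
state & $R$ & $I_j$ & $D_j$ & $E_j$\\ \hline
depth & $0$ & $0$ & $a_j$ & $a_j$\\
charge & $f-\rho/B$ & $0$ & $b_j$ & $0$
\end{tabular}
\end{center}

The numbers $a_j$, $b_j$ and $f$ depend on the worker. The default values are $a_j=10$ and $b_j=0$. For each conflict $t$:
\begin{itemize}
\item its holder has $a_t=2\rho$;
\item its prober has $b_t=1$ if the conflict is of the first kind, and $b_{T+t}=1$ if it is of the second kind.
\end{itemize}
In particular, $a_j=10$ for all $j>T$. The \emph{fee} is
\begin{equation}\label{fee}
f=2\sum_{j\le T}(a_j-b_j)+2(1-\gamma)\sum_{j>T}(a_j-b_j).
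\end{equation}
Note that $18\le f\le8T\rho$ and that all charges of workers are nonnegative. The number $M$ bounds the expected number of plays from any multi-state.

\subsection{The main score}

Split the score (\ref{score}) into $B$ times a \emph{main score}, plus a \emph{remainder}. The main score has two sources. At each tick, each worker earns $\pi$ times its depth. At each play of a worker, it pays $m$ times its charge, where the charge of $R$ is counted as $f$. (Take $m=0$ once the clock has finished.)

The remainder has three sources:
\begin{itemize}
\item a play in $R$ earns $\rho m$;
\item each play of a worker loses its charge times the total depth of the other workers;
\item each added unit of charge on the clock loses the total depth of all workers.
\end{itemize}
The remainder from one play is at most $3\rho+16TK\rho^2$ in absolute value. So its expected total is at most $C_0$ in absolute value, for every schedule and from every multi-state.

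Consider the main score of a single worker. The round types do not affect it. The chance that the clock finishes amounts to discounting by $1-\gamma$ per round. So we may picture a clock that runs forever, with discounting.

A \emph{cycle} of the worker begins when it is played in $R$; that is what it means to start it. The cycle ends when $E_{2T}$ is played, if that ever happens. The $j$th \emph{stay} of the cycle is the set of ticks that occur while the worker is in $D_j$ or $E_j$. A \emph{pair} is the set of two ticks played in $(t,1)$ and $(t,2)$ of one slot of one round. A cycle is \emph{punctual} if:
\begin{itemize}
\item it begins while the clock is in Start;
\item for each $j$, its $j$th stay is the $j$th pair that follows;
\item whenever $b_j=1$, state $D_j$ is played between the two ticks of that pair.
\end{itemize}
A punctual cycle occupies exactly two rounds.

\begin{prop}\label{cycle}
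Discounted to the round in which it begins, the main score of a cycle equals $0$ if the cycle is punctual and is at most $-\gamma$ otherwise.
\end{prop}

\begin{proof}
The \emph{return} of stay $j$ is its discounted earnings, less the discounted payment for playing $D_j$. In a punctual cycle, the returns are the terms of (\ref{fee}) and the payment in $R$ is $f$. So the main score is $0$.

Suppose that stay $j$ is a pair. The ticks just before and just after it have negative yield and are not in the stay. So $D_j$ is played while the clock is in that slot, at price $2$ or $3$. The return is therefore at most $2(a_j-b_j)$ times the discount for that round.

Suppose next that stay $j$ is not a pair. We claim that its discounted yields sum to at most $1$. This is clear if it contains no negative tick, for it then has at most one tick. Otherwise, group each run of positive ticks with the negative tick that precedes it, whenever that tick is in the stay. Each group has a negative sum. Only an initial run can be left over, and it is followed in the stay by a negative tick of the same round. That run, together with this tick and any run grouped with it, sums to at most $2-3+2=1$. This proves the claim. The return is thus at most $a_j$, and $a_j\le2(a_j-b_j)-8$.

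In all cases, then, the returns total at most
\[
2\sum_j(a_j-b_j)\le f+20\gamma T\le f+1 .
\]
Here we used $a_j=10$ for $j>T$. A cycle that does not begin at Start pays at least $2f$ in $R$, so its main score is at most $1-f$. A cycle with a stay that is not a pair has main score at most $1-8$.

In the remaining case, the cycle begins at Start and its stays are distinct pairs in increasing order. So stay $j$ is no earlier than the $j$th pair, and no return exceeds its punctual value. If some stay is late, then the last stay falls in the third round or later, at a loss of at least $18\gamma(1-\gamma)\ge\gamma$. If none is late, but some $D_j$ with $b_j=1$ is played at price $3$, the loss is at least $1-\gamma\ge\gamma$.
\end{proof}

\subsection{Legal schedules}

A play is \emph{legal} if, after it, every cycle in progress can still be completed punctually. Once the clock has finished, all plays are legal. A schedule is legal if all of its plays are legal.

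\begin{prop}\label{legal}
Each legal schedule has expected main score $0$. At a multi-state that is reached by legal plays, each illegal play has regret at least $2$ in the interleaving problem.
\end{prop}

\begin{proof}
Let $\Phi_k(s)$ be the optimal main score of worker $k$ when only it and the clock are present. By Proposition \ref{cycle}, $\Phi_k(s)=0$ when the worker is in $R$ or is finished. In this two-chain problem, after legal plays, a play that keeps punctuality possible has regret $0$. A play that does not has regret at least $\gamma$, because the cycle concerned then loses at least $\gamma$ however it is continued.

The main score is a sum over workers, and the path of the clock does not depend on the schedule. The workers can therefore all be scheduled optimally at once: between ticks, advance each as far as its own optimal policy requires. Hence $\Phi=\sum_k\Phi_k$ is the optimal main score, and regrets add over workers. Since $\Phi(s^0)=0$, the first assertion follows.

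For the second, note that $F(s)\ge B\Phi(s)-C_0$. An illegal play, followed by any continuation, is worth at most $B[\Phi(s)-\gamma]+C_0$. The difference between these bounds is $B\gamma-2C_0=2$.
\end{proof}

\subsection{The optimal score}

An optimal schedule is thus legal, and among legal schedules only the remainder matters. Set $\theta=\rho G/\gamma-\rho/2$.

\begin{prop}\label{value}
\begin{itemize}
\item[(a)] If some prover holds the probability of an alarm to at most $1/3$, then $F(s^0)\ge\theta+1$.
\item[(b)] If every prover causes an alarm with probability at least $2/3$, each legal schedule has expected score at most $\theta-1$.
\item[(c)] In any game, the bound in (b) holds for a legal schedule whose first round is not clean. It also holds if that round fixes a prover bit after which every prover causes an alarm with probability at least $2/3$.
\end{itemize}
\end{prop}

\begin{proof}
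Consider a legal schedule. While the clock is in Start, all workers have depth $0$. So starting a worker adds exactly $\rho$ to the remainder.

All other charges that enter the remainder equal $1$ and are paid while the clock is in a state $(t,2)$, or by the tick played there. At most one is paid in each slot. At that time, a worker that was started in this round has depth $a_t$, a worker that was started in the previous round has depth $10$, and the other workers have depth $0$. So slot $t$ costs $2\rho$ if conflict $t$ occurs, plus an amount between $0$ and $10K$ in any case.

When the clock finishes, all workers have depth $0$. No later play has a positive score, and a score of $0$ is obtained by finishing the workers one at a time.

Suppose that $z$ workers are started in a round and that $n$ conflicts occur in it. Define the \emph{loss} of the round to be $\rho(G-z)+2\rho n$. Deleting one worker for each conflict leaves at most one worker per gate, so $z\le G+n$. Hence the loss is $0$ if the round is clean and is at least $\rho$ otherwise.

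The expected number of rounds is $1/\gamma$. So the expected score is at most
\begin{equation}\label{total}
\rho G/\gamma-E[\text{total loss}].
\end{equation}
If the workers are finished as just described, it falls short of (\ref{total}) by at most $10KT/\gamma=\rho/100$.

For (a), follow the prover. In each round, start the workers whose items describe the evaluation of the circuit. Use the first worker of each item in odd rounds and the second in even rounds. Each round is clean, except that one item is missing in a round with an alarm. This costs at most $\rho/3$ in expectation. If a worker finishes before the clock does, start no more workers until the clock finishes. That event has probability at most $\gamma'G/\gamma$, and it then costs at most $\rho G/\gamma$ in expectation, which is $\rho/100$ overall. The expected score is at least $\rho G/\gamma-0.36\rho\ge\theta+1$.

For (b) and (c), an unclean first round costs at least $\rho$. Otherwise, note that the workers of a round are started before any later coin is revealed. So the schedule defines a randomized prover, who follows the items for as long as the rounds are clean and the clock runs, and who plays arbitrarily afterwards. This prover causes an alarm within $H$ rounds with probability at least $2/3$. The clock finishes before round $H$ with probability at most $\gamma H\le1/100$. Hence some round is unclean with probability at least $0.65$. By (\ref{total}), the expected score is at most $\rho G/\gamma-0.65\rho\le\theta-1$.
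\end{proof}

\section{Proof of the dichotomy}

The pieces are now assembled.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Part (a).} It is shown in \cite{DFR} that an optimal priority rule can be found and evaluated with $O(|N|^3)$ arithmetic operations in two cases. One is linear utility. The other has nonnegative transient transition rates and rewards of one sign; exponential utility gives the rates $p(i,j)e^{\lambda x(i,j)}$ and rewards proportional to $p(i,0)e^{\lambda x(i,0)}$. The operations are those of Gaussian elimination, followed by sums and products, so rational data remain of polynomial length.

Only rounding needs comment. Discard the unreachable states. By admissibility, no positive payoff lies on a cycle, so each sample path earns at most $|N|$ positive payoffs. Round each factor $e^{\lambda x}$ with $x>0$ to a relative error that is a small constant times $\eps/|N|$. The rates on cycles are unchanged, so the rates are transient. The utility of each sample path changes by at most $\eps/4$. The constants that define $u$ can be computed to the required accuracy from $u(0)$, $u(1/2)$ and $u(1)$.

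\emph{Part (b).} Wealth is always a multiple of the reciprocal of a common denominator of the payoffs, and it lies in $[0,1]$. So there are only exponentially many pairs of a multi-state and a wealth. Linear programming, with $u$ evaluated to within $\eps$, computes $V$ to within $\eps$ in exponential time.

For hardness, take a language in EXPTIME and a word of length $n$. Form the game of Proposition \ref{games}, then the interleaving problem of Section 6, then the bandit of Section 4. The numbers $A$, $M$ and $1/\Delta$ are bounded by polynomials in $n$ and $H$, and the construction takes time polynomial in $n$.

By Propositions \ref{legal} and \ref{value}, $F(s^0)\ge\theta+1$ if the word is in the language, and $F(s^0)\le\theta-1$ if it is not. Proposition \ref{embed}(a), with the rounding error $\Delta/20$, gives
\[
V\ge\Theta+\Delta\theta+0.85\Delta\qquad\text{or}\qquad V\le\Theta+\Delta\theta-0.85\Delta,
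\]
respectively. An approximation to within $\eps=\Delta/2$ decides which case holds.

\emph{Part (c).} The complement of the language is also in EXPTIME. Use a game in which the prover's first bit selects the game for the language or the game for its complement, which is then played from the next round on. With the correct bit, an alarm can be held to probability $1/3$, so $F(s^0)\ge\theta+1$. With the wrong bit, an alarm has probability at least $2/3$.

Let $\eps=\Delta/2$. Simulate the given policy along the history that has no rare outcomes, up to and including its first tick or its first illegal play. Before that play, it can only start workers, so at most $K$ plays are simulated. The policy makes all of these plays with probability at least $1-2\delta K\ge1/2$.

Suppose that the last of these plays is illegal, or that the first round is unclean, or that it selects the wrong bit. Then the regrets of these plays in the interleaving problem sum to at least $2$. In the first case, this is Proposition \ref{legal}. In the other two, an optimal continuation is legal, so Proposition \ref{value}(c) bounds the resulting score by $\theta-1$.

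By Proposition \ref{embed}(b) and $K\le M$, the regrets of these plays in the bandit sum to at least $1.9\Delta$. The policy thus falls short of optimal by at least $0.95\Delta$ for the rounded utilities, and by at least $0.85\Delta>\eps$ for $u$. This is a contradiction. So the workers that are started in the first round reveal the correct bit.

\emph{Part (d).} For a language in PSPACE, the numbers $H$ and $1/\Delta$ are bounded by polynomials in $n$. So the reductions in (b) and (c) can write $1/\eps$ in unary.
\end{proof}

\section{Optimization with constraints}

Let $u_0$ and $u_1$ be two different functions from the list
\begin{equation}\label{list}
t,\qquad -e^{-\lambda t},\qquad e^{\lambda t}\qquad(\lambda>0\text{ rational}).
\end{equation}
Each of them, by itself, is optimized by a priority rule. Consider maximizing $E[u_0(X)]$ subject to a lower bound on $E[u_1(X)]$, with randomized policies allowed.

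Any method that solves this problem, even approximately, solves the following \emph{feasibility problem}. The input is an admissible bandit and rationals $z_0$, $z_1$ and $\eps>0$. The answer must be yes if some policy has $E[u_w(X)]\ge z_w$ for $w=0,1$. It must be no if no policy has $E[u_w(X)]\ge z_w-\eps$ for $w=0,1$. Otherwise, either answer is acceptable.

\begin{Theorem}\label{constr}
Fix two different functions $u_0$ and $u_1$ from (\ref{list}). The feasibility problem is EXPTIME-hard under polynomial-time Turing reductions. It is PSPACE-hard under such reductions when $1/\eps$ is given in unary.
\end{Theorem}

\begin{proof}
The function $u=u_0+u_1$ satisfies Hypothesis U. It is neither linear nor exponential, because $1$, $t$ and exponentials with distinct nonzero exponents are linearly independent.

The achievable pairs $(E[u_0(X)],E[u_1(X)])$ form a convex polygon. Let $P$ consist of the points $(z_0,z_1)$ that are dominated by an achievable pair and have $z_w\ge u_w(0)-2$ for $w=0,1$. This set is convex, lies in a known ball, and contains the unit ball centered at $(u_0(0)-1,u_1(0)-1)$. The optimal value $V$ for $u$ is the maximum of $z_0+z_1$ over $P$.

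The feasibility problem supplies a weak membership oracle for $P$. Given such an oracle and known inner and outer balls, a linear function can be maximized over a convex set to within $\eps$ in oracle-polynomial time \cite[Section 4.3]{GLS}. So the first assertion follows from Theorem \ref{main}(b).

When $1/\eps$ is in unary, query the oracle at all points of a grid whose mesh is proportional to $\eps$. This takes polynomially many queries, and the second assertion follows from Theorem \ref{main}(d).
\end{proof}

The roadblock in \cite{DFR} concerns a single exponential utility function that is applied to several types of payoff. Theorem \ref{constr} covers that setting. Let each type-1 payoff be twice the corresponding type-0 payoff. The two criteria are then exponential utilities of the same total, with coefficients $\lambda$ and $2\lambda$. So the roadblock is a property of the problem, and not only of column generation. It is present with one constraint, in both the risk-averse and the risk-seeking case.

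\section{Limits of the analysis}

The lower bounds concern errors that shrink as the instance grows. They leave open whether, for each \emph{fixed} $\eps$, an $\eps$-optimal policy for an admissible bandit can be found in polynomial time. Schemes of that kind are known for some adaptive problems in which each item is used only once \cite{FLX}. Theorem \ref{main}(d) shows that, unless P $=$ PSPACE, the running time of such a scheme for bandits could not also be polynomial in $1/\eps$.

The reduction also uses an unbounded number of chains, and it uses chains with cycles. No claim is made about bandits in which either feature is absent.

\begin{thebibliography}{99}

\bibitem{AMN} M. R. Aminian, V. Manshadi and R. Niazadeh, Markovian search with ex-ante constraints: theory and applications to socially aware algorithmic hiring, arXiv:2501.13346 (2025).

\bibitem{BF} D. A. Berry and B. Fristedt, \emph{Bandit Problems}, Chapman and Hall, 1985.

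\bibitem{CFLS} A. Condon, J. Feigenbaum, C. Lund and P. Shor, Random debaters and the hardness of approximating stochastic functions, \emph{SIAM J. Comput.} 26 (1997), 369--400.

\bibitem{De} E. V. Denardo, Contraction mappings in the theory underlying dynamic programming, \emph{SIAM Review} 9 (1967), 165--177.

\bibitem{DFR} E. V. Denardo, E. A. Feinberg and U. G. Rothblum, The multi-armed bandit, with constraints, arXiv:1203.4640 (2012).

\bibitem{DPR} E. V. Denardo, H. Park and U. G. Rothblum, Risk-sensitive and risk-neutral multiarmed bandits, \emph{Math. Oper. Res.} 32 (2007), 374--394.

\bibitem{FGLSS} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra and M. Szegedy, Interactive proofs and the hardness of approximating cliques, \emph{J. ACM} 43 (1996), 268--292.

\bibitem{FLX} H. Fu, J. Li and P. Xu, A PTAS for a class of stochastic dynamic programs, \emph{Proc. ICALP}, 2018.

\bibitem{GGK} N. Gast, B. Gaujal and K. Khun, Testing indexability and computing Whittle and Gittins index in subcubic time, arXiv:2203.05207 (2022).

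\bibitem{G} J. C. Gittins, Bandit processes and dynamic allocation indices, \emph{J. Roy. Statist. Soc. B} 41 (1979), 148--177.

\bibitem{GJ} J. C. Gittins and D. M. Jones, A dynamic allocation index for the sequential design of experiments, in \emph{Progress in Statistics}, North-Holland, 1974, 241--266.

\bibitem{GKR} S. Goldwasser, Y. T. Kalai and G. N. Rothblum, Delegating computation: interactive proofs for muggles, \emph{J. ACM} 62 (2015), Article 27.

\bibitem{GS} S. Goldwasser and M. Sipser, Private coins versus public coins in interactive proof systems, \emph{Proc. STOC}, 1986, 59--68.

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{HK} C. Haase and S. Kiefer, The odds of staying on budget, \emph{Proc. ICALP}, 2015.

\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis, The complexity of optimal queuing network control, \emph{Math. Oper. Res.} 24 (1999), 293--305.

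\bibitem{Pf} J. Pfanzagl, A general theory of measurement: applications to utility, \emph{Naval Res. Logist. Quart.} 6 (1959), 283--294.

\bibitem{RS} M. H. Rothkopf and S. A. Smith, There are no undiscovered priority index sequencing rules for minimizing total delay costs, \emph{Oper. Res.} 32 (1984), 451--456.

\bibitem{Sh} A. Shamir, IP = PSPACE, \emph{J. ACM} 39 (1992), 869--877.

\bibitem{Ve} A. F. Veinott, Jr., Discrete dynamic programming with sensitive discount optimality criteria, \emph{Ann. Math. Statist.} 40 (1969), 1635--1660.

\end{thebibliography}

\end{document}
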